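\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{On the plants that admit the redesign of fixed-time controllers with time-base generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed-time controller for a chain of integrators can be redesigned to meet a predefined Upper Bound of the Settling Time (\textit{UBST}), because a time-varying change of state and feedback turns the chain into itself in a new time scale. We ask which other plants have this property. We consider smooth control-affine plants with independent input fields, smooth static transformations, and time scales that depend on time alone.

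For a single-input plant with controllable linearization, we prove that the property holds near the equilibrium for one time-base generator gain if and only if the plant is feedback linearizable there. It then holds for every gain. For any number of inputs, we prove that the property forces the plant to be dynamically equivalent to a driftless system, at generic inputs and generic states near the equilibrium. Every driftless system occurs. Both results hold for every gain outside an explicit three-parameter family, and each gain in that family is admitted by a single-input plant that has controllable linearization but is not feedback linearizable. Finally, for chains of at least two integrators, we find all gains whose redesign needs no additive feedback term and therefore inherits the gain margin of the original controller.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Autonomous fixed-time controllers bound the settling time uniformly in the initial state~\cite{Polyakov}, but the available bounds are often conservative. Controllers with singular time-varying gains meet a deadline exactly~\cite{Song}. G\'omez-Guti\'errez~\cite{GG} combined the two ideas for a chain of integrators by means of the time-base generator gain
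\begin{equation}\label{eq:tbg}
\kappa(t)=\frac{\eta}{\alpha(T_c-\eta(t-t_0))},\qquad t\in(t_0,t_0+T_c),\quad \alpha>0,\quad 0<\eta\le1.
\end{equation}
In the time $\tau=\int\kappa\,dt$, and after a change of state and feedback, the chain is again a chain~\cite[Proposition~1]{GG}. An existing controller can thus be reused without knowing how it was designed.

It is noted in~\cite{GG} that the method carries over to feedback linearizable plants, and other gains are left for future work. Wider families of gains are treated in~\cite{Aldana,Tran}, and arbitrary time transformations of systems in normal form in~\cite{Shakouri}. Related designs exist for flat systems~\cite{Irscheid} and for nonholonomic vehicles~\cite{Tsuji}. These works give classes of systems on which time scaling succeeds. To our knowledge, the converse question has not been asked: \emph{which plants can be turned into themselves by the gain~\eqref{eq:tbg}, and would another gain reach more plants?} For smooth control-affine plants with independent input fields, and the smooth static transformations of Definition~\ref{def:admit}, we obtain the following answers.
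\begin{enumerate}
\item A plant that admits~\eqref{eq:tbg} is, at generic inputs and generic states near the equilibrium, dynamically equivalent to a driftless system. Every driftless system admits every gain (Theorem~\ref{th:main}).
\item With one input and controllable linearization, a plant admits~\eqref{eq:tbg} if and only if it is locally feedback linearizable. It then admits every gain (Theorem~\ref{th:single}).
\item In both statements, \eqref{eq:tbg} can be replaced by any gain outside a three-parameter family, which we call projective. The second statement fails for every projective gain (Proposition~\ref{prop:sharp}).
\item For a chain of $n\ge2$ integrators, a redesign without an additive feedback term exists exactly when $\kappa^{-1/2}$ is affine in $t$. It preserves robustness to an uncertain control coefficient (Proposition~\ref{prop:bol} and Corollary~\ref{cor:margin}).
\end{enumerate}

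The closest earlier results concern symmetries. Respondek and Tall~\cite{RT} described the symmetries of single-input plants that are not feedback linearizable, but their symmetries do not change time. Anderson and Kruglikov~\cite{AK} and Kruglikov~\cite{Kruglikov} gave criteria for a regular bracket-generating distribution to have a finite-dimensional symmetry algebra. For one input, and under their regularity hypotheses, those criteria and our Lemma~\ref{lem:gain} would yield a Goursat structure, which is weaker than feedback linearizability. For several inputs the size of the symmetry algebra does not decide our question, since a decoupled integrator makes it infinite for any plant. We therefore isolate the action of the symmetries on time. Theorem~\ref{th:main} needs neither analyticity nor controllability.

Several tools are classical. Lemma~\ref{lem:gain} includes Lie's bound on algebras of vector fields on the line~\cite{Olver}. Reduction along characteristics goes back to Cartan, and a related reduction is used for flat systems in~\cite{SS}. The sufficiency part of Proposition~\ref{prop:bol} is Bol's identity~\cite{Bol}.

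\textbf{Notation:} Smooth means $C^\infty$. The subscripts $t,x,u$ denote partial derivatives. For vector fields, $[X,Y]=Y_xX-X_xY$ and $\ad_XY=[X,Y]$, and $L_X$ is the Lie derivative. To \emph{shrink} a set is to replace it by a nonempty open subset.

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:main} proves the two theorems, Section~\ref{sec:examples} treats examples and the projective gains, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

A \emph{plant} is an equation
\begin{equation}\label{eq:plant}
\dot x=f(x)+G(x)u,\qquad x\in\mathcal X,\quad u\in\R^m,
\end{equation}
where $\mathcal X\subset\R^n$ is an open neighborhood of the origin, $f$ and $G$ are smooth, $f(0)=0$, and $\rank G(x)=m$ everywhere.

The proofs also involve equations that are not affine in the input. A \emph{system} is a submanifold $S$ of the space of states and velocities $(x,p)$ such that $(x,p)\mapsto x$ is a submersion on $S$. A \emph{trajectory} is a smooth curve with $(x,\dot x)\in S$; it \emph{starts} at $(x(0),\dot x(0))$. Locally, every system is a \emph{piece}
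\begin{equation}\label{eq:piece}
S=\{(x,F(x,u)):x\in U,\ u\in V\},
\end{equation}
where $U$ is open, $V\subset\R^m$ is an open box, and $(x,u)\mapsto(x,F(x,u))$ is an embedding. We allow systems without inputs or without states.

\begin{definition}[Dynamic equivalence, cf.~\cite{FLMR}]
Two systems are \emph{dynamically equivalent} along trajectories $x^*$ and $\xi^*$ if there are smooth maps
\[
\xi=\mathcal A(t,x,\dots,x^{(k)}),\qquad x=\mathcal B(t,\xi,\dots,\xi^{(k)})
\]
that exchange $x^*$ and $\xi^*$ and give mutually inverse correspondences between trajectories. This is required while $t$ is near $0$ and the state and finitely many of its derivatives are near those of $x^*$, respectively $\xi^*$, at $0$.
\end{definition}

These maps may depend on time, but they do not rescale it. The relation is transitive and compatible with products of systems.

\begin{definition}
A system is \emph{driftless} if it has the form $\dot\xi=\Gamma(\xi)v$ with $\Gamma$ smooth and of full column rank. The plant~\eqref{eq:plant} is \emph{generically driftless on} $U$ if there is an open dense set of pairs $(x,u)\in U\times\R^m$ such that, along every trajectory starting in this set, the plant is dynamically equivalent to a driftless system.
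\end{definition}

\subsection{Time-scale transformations}

A \emph{gain} is a smooth positive function $\kappa$ on an open interval $I$. We write $\tau=\varphi(t)$ for a primitive of $\kappa$.

\begin{definition}\label{def:admit}
The plant~\eqref{eq:plant} \emph{admits} $\kappa$ if there are a diffeomorphism $\Psi(t,x)=(\varphi(t),\Phi(t,x))$ between open neighborhoods of $I\times\{0\}$ and $\varphi(I)\times\{0\}$, with $\Phi(t,0)=0$, and a smooth feedback $u=a(t,x)+b(t,x)v$, with $b$ invertible, such that
\begin{equation}\label{eq:admit}
\Phi_t+\Phi_x\big(f+G(a+bv)\big)=\kappa\big(f(\Phi)+G(\Phi)v\big)\qquad\text{for all }v\in\R^m.
\end{equation}
It admits $\kappa$ \emph{globally} if the neighborhoods are $I\times\mathcal X$ and $\varphi(I)\times\mathcal X$.
\end{definition}

Equation~\eqref{eq:admit} says that $y=\Phi(t,x)$ obeys $dy/d\tau=f(y)+G(y)v$. Hence, for \emph{every} controller $w$, the redesigned controller
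\begin{equation}\label{eq:redesign}
u=a(t,x)+b(t,x)\,w(\Phi(t,x))
\end{equation}
reproduces in the time $\tau$ the closed loop of $w$. In the global case, if $w$ has the \textit{UBST} $T_f$, $[t_0,t_0+T_c]\subset I$, and $\int_{t_0}^{t_0+T_c}\kappa\,dt=T_f$, then~\eqref{eq:redesign} brings the state to the origin by $t_0+T_c$. In the notation of~\cite{GG}, the construction there is the case $\Phi=Q^{-1}\Omega^{-1}x$, $b=\kappa^n$.

\begin{definition}
A gain is \emph{projective} if, for some constant $\mu\in\R$, the function $h=1/\kappa$ satisfies
\begin{equation}\label{eq:proj}
2h\ddot h-\dot h^2=\mu(h^2-1).
\end{equation}
\end{definition}

For $\rho=\kappa^{-1/2}$, this is the Ermakov--Pinney equation~\cite{Pinney}
\begin{equation}\label{eq:pinney}
\ddot\rho=\tfrac{\mu}{4}(\rho-\rho^{-3}).
\end{equation}
A projective gain is thus determined by $\mu$ and two initial values. Substitution shows that $c(T-t)^{-q}$ is projective only for $q=0$ and $q=2$. In particular, \eqref{eq:tbg} is never projective.

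\subsection{Symmetries}

For a vector field $X$ on the state space, put
\[
X^{\mathrm c}=X\partial_x+(X_xp)\partial_p,\qquad X^{\mathrm v}=X\partial_p,\qquad E=p\,\partial_p.
\]
These fields do not depend on the choice of state coordinates, and
\begin{equation}\label{eq:brackets}
[X^{\mathrm c},Y^{\mathrm v}]=[X,Y]^{\mathrm v},\qquad [X^{\mathrm v},Y^{\mathrm v}]=[X^{\mathrm c},E]=0,\qquad [X^{\mathrm v},E]=X^{\mathrm v}.
\end{equation}

\begin{definition}
A \emph{symmetry} of $S$ on an open interval $J$ is a smooth pair $(h(t),X(t,x))$ such that, for each $t\in J$, the field
\begin{equation}\label{eq:lift}
X^{\mathrm c}+(X_t)^{\mathrm v}-\dot hE
\end{equation}
is tangent to $S$. The system is \emph{flexible} if, for some $J$, no nontrivial homogeneous linear differential equation with constant coefficients is satisfied by the components $h$ of all its symmetries on $J$.
\end{definition}

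Symmetries restrict to open subsets, so flexibility survives shrinking. For a piece, let $\Pi(x,u)$ be the orthogonal projector onto $(\im F_u)^\perp$. Tangency of~\eqref{eq:lift} then reads
\begin{equation}\label{eq:sym}
\Pi(X_t-\dot hF)=\Pi(F_xX-X_xF)\qquad\text{for all }u\in V.
\end{equation}
For the plant~\eqref{eq:plant}, this says that $h\partial_t+X$ preserves the distribution $\mathcal D=\spn\{\partial_t+f+Gu:u\in\R^m\}$. Thus the symmetries of a plant form a Lie algebra, and their components $h$ have the bracket $[h_1,h_2]=h_1\dot h_2-\dot h_1h_2$.

We use the following fact repeatedly. Consider a possibly infinite family of linear equations $\ell_\iota(x)z=r_\iota$ with smooth rows $\ell_\iota$. Near a point where the rank of the family is largest, finitely many independent rows span all the others. There, the homogeneous solutions form a smooth vector bundle. Modulo this bundle, every solution $z$ equals a fixed linear combination of finitely many $r_\iota$, with smooth vector coefficients.

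\section{Main Result}\label{sec:main}

We first show that a single non-projective gain makes the plant flexible. We then remove states that act as integrators of inputs, which preserves flexibility. Finally, we show that a flexible system with no such states is driftless in a moving frame.

\begin{lemma}\label{lem:gain}
If~\eqref{eq:plant} admits a non-projective gain, then it is flexible over some neighborhood $U$ of the origin. If it admits the gain globally, one can take $U=\mathcal X$.
\end{lemma}

\begin{proof}
Positive solutions of~\eqref{eq:proj} are analytic. A gain that is projective near each point of $I$ is therefore projective on $I$, by analytic continuation. After translating $t$ and $\tau$, we may thus assume that $\varphi(0)=0$ and that $\kappa$ is not projective on any interval around $0$.

Since $\Psi(0,0)=(0,0)$, the iterates $\Psi^j$, $0\le j\le3$, are defined on some neighborhood $J\times U$ of $(0,0)$, with $U=\mathcal X$ in the global case. Both $\Psi$ and $\partial_t$ preserve $\mathcal D$, so the pullbacks $(\Psi^j)^*\partial_t$ are symmetries. Their time components satisfy, near $0$,
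\[
h_0=1,\qquad h_{j+1}=\varphi^*h_j:=(h_j\circ\varphi)/\dot\varphi.
\]
Let $\mathfrak a_k$ be the Lie algebra generated by $h_0,\dots,h_k$, for $k\le3$.

Suppose that the plant is not flexible over $U$. Then $\mathfrak a_k$ consists of analytic functions and has finite dimension $d$. It is invariant under $D=d/dt=\ad_1$. By the Cayley--Hamilton theorem, it is the solution space of a constant-coefficient equation of order $d$. It therefore has a basis $e_i=t^i+O(t^d)$, $0\le i<d$, and no nonzero element is $O(t^d)$. For $i<j$, the leading term of $[e_i,e_j]$ is $(j-i)t^{i+j-1}$. If $d\ge2$, this gives $2d-4\le d-1$. Hence $d\le3$.

Consequently $\mathfrak a_k=\mathfrak a_{k+1}=:\mathfrak a$ for some $k\le2$. Identify the elements of $\mathfrak a$ with their germs at $0$. The map $\varphi^*$ is injective, preserves brackets, and sends $h_0,\dots,h_k$ into $\mathfrak a$. So it is an automorphism of $\mathfrak a$.

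We claim that $D^3=\mu D$ on $\mathfrak a$ for some real $\mu$. Since $D1=0$, the characteristic polynomial of $D$ is $s$ or $s(s-\lambda)$ when $\dim\mathfrak a\le2$, and the claim follows. When $\dim\mathfrak a=3$, the three brackets $[e_i,e_j]$ span $\mathfrak a$. Then $D$ is a sum of commutators and has trace zero, so its characteristic polynomial is $s^3-\mu s$.

Let $h=\varphi^*1=1/\kappa$. The operator $\ad_h$ is conjugate to $D$, so $\ad_h^3=\mu\ad_h$. Using $h^{(3)}=\mu\dot h$, we compute
\[
\ad_h1=-\dot h,\qquad \ad_h^21=\dot h^2-h\ddot h,\qquad \ad_h^31=\dot h\,(2h\ddot h-\dot h^2-\mu h^2).
\]
Therefore $\dot h\,\big(2h\ddot h-\dot h^2-\mu(h^2-1)\big)=0$ on $J$. By analyticity, one factor vanishes identically. Constant gains are projective, so in both cases $\kappa$ is projective on $J$, a contradiction.
\end{proof}

For a piece~\eqref{eq:piece}, define
\[
K_x=\bigcap_{u\in V}\im F_u(x,u).
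\]
After shrinking $U$, this is a smooth distribution with a frame $k_i$. A field $k$ is a section of $K$ exactly when $k^{\mathrm v}$ is tangent to $S$. For such a section, the class of $[k,k_i]$ modulo $K$ at $x$ depends only on $k(x)$. After shrinking $U$ again,
\[
C=\{k\in K:[k,k_i]\in K\text{ for all }i\}
\]
is also a smooth distribution of constant rank. We call such a piece \emph{regular}, and \emph{irreducible} if moreover $C=0$.

\begin{lemma}\label{lem:reduce}
Every symmetry of a regular piece $S$ satisfies $[X,K]\subset K$. If $C\ne0$, there are coordinates $x=(\bar x,c)$ with $C=\spn\{\partial_c\}$, and a nonempty open set $S'\subset S$ whose image under $(x,\dot x)\mapsto(\bar x,\dot{\bar x})$ is a piece $\bar S$ with $\bar m\le m$ inputs, such that:
\begin{enumerate}
\item along every trajectory starting in $S'$, the system $S$ is dynamically equivalent to the product of $\bar S$ with $m-\bar m$ single integrators;
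\item if $S$ is flexible, so is $\bar S$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:brackets}, the bracket of~\eqref{eq:lift} with $k_i^{\mathrm v}$ is $([X,k_i]+\dot hk_i)^{\mathrm v}$. It is tangent to $S$, so $[X,k_i]\in K$. The Jacobi identity now gives $[C,C]\subset C$ and $[X,C]\subset C$. Choose Frobenius coordinates $(\bar x,c)$ for $C$ on a box. Then the $\bar x$-component $\bar X$ of every symmetry is independent of $c$.

Since $C\subset K$, the fields $\partial_{\dot c}$ are tangent to $S$. So $S$ is locally defined by a condition $(\bar x,c,\dot{\bar x})\in\hat S$, where $\hat S$ is a manifold of dimension $\dim\bar x+m$. Shrink so that the projection of $\hat S$ to $(\bar x,\dot{\bar x})$ has constant rank and its image is a submanifold $\bar S$. The map $\bar S\to\bar x$ is a submersion because $S\to x$ is, so we may take $\bar S$ to be a piece.

After shrinking once more, $m-\bar m$ of the coordinates $c$, denoted $\omega$, complete this projection to a diffeomorphism of $\hat S$ onto an open subset of $\bar S\times\R^{m-\bar m}$. Thus $c=\chi(\bar x,\dot{\bar x},\omega)$ for a smooth $\chi$. Trajectories of $S$ then correspond locally to pairs formed by a trajectory $\bar x$ of $\bar S$ and an arbitrary function $\omega$. This proves item~1.

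The projection sends the field~\eqref{eq:lift} of $(h,X)$ to that of $(h,\bar X)$, which is therefore tangent to $\bar S$. The component $h$ is unchanged, which proves item~2.
\end{proof}

Each application of Lemma~\ref{lem:reduce} lowers the number of states. Starting from any nonempty open subset of a system, and shrinking to a regular piece at each step, we reach an irreducible piece, possibly without states. We call this process the \emph{reduction}. The next lemma is the central step.

\begin{lemma}\label{lem:cone}
Let the piece~\eqref{eq:piece} be irreducible and flexible. After shrinking $U$, with $V$ unchanged, there is a vector field $W(x)$ such that $W^{\mathrm c}$ and $E-W^{\mathrm v}$ are tangent to $S$.
\end{lemma}

\begin{proof}
We may assume that there is at least one state. In this proof, an \emph{operator} is a linear differential operator in $x$ whose matrix coefficients are smooth, independent of $t$, and the same for all symmetries.

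\emph{Step 1. There is no nonempty open set of states on which all symmetries satisfy}
\begin{equation}\label{eq:closed}
\dot h=P_0X,\qquad X_t=P_1X
\end{equation}
\emph{for some operators $P_0,P_1$.}

Suppose that there is such a set. By Zorn's lemma, choose a maximal family $\mathcal U$ of its nonempty open subsets that is closed under finite intersections. By maximality, an open subset that meets every member of $\mathcal U$ belongs to $\mathcal U$. Let $\mathbb K$ be the ring of smooth functions defined on members of $\mathcal U$, two functions being identified if they agree on a member. For such a function $\psi$, either $\{\psi\ne0\}$ meets every member, and then $\psi$ is invertible in $\mathbb K$, or $\psi$ vanishes on a member. So $\mathbb K$ is a field with commuting derivations $\partial_{x_i}$.

The ring $\mathbb K[\partial_{x_1},\dots,\partial_{x_n}]$ is left Noetherian, by the Hilbert basis theorem for rings of differential polynomials~\cite[Chapter~1]{MR}. Hence the left module generated by the rows $P_0P_1^j$, $j\ge0$, is finitely generated. For some $N$ and some scalar operators $H_j$, we get
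\[
P_0P_1^N=\sum_{j<N}H_jP_0P_1^j
\]
on a member of $\mathcal U$. Operators commute with $\partial_t$, so~\eqref{eq:closed} gives $P_0P_1^jX=h^{(j+1)}$. These functions do not depend on $x$. Therefore
\[
h^{(N+1)}(t)=\sum_{j<N}(H_j1)(x)\,h^{(j+1)}(t).
\]
Fixing one value of $x$ gives a constant-coefficient equation satisfied by every $h$. This contradicts flexibility.

\emph{Step 2. Construction of $W$.}

Regard~\eqref{eq:sym} as a family of linear equations for $(\dot h,X_t)$, indexed by $u$. The right-hand sides are operators applied to $X$. After shrinking $U$, the homogeneous solutions form a bundle
\[
\hat K=\{(s,z):\Pi(z-sF)=0\text{ for all }u\in V\},
\]
whose elements with $s=0$ are those of $\{0\}\times K$. Also, differentiating $[X,k_i]\in K$ in $t$ gives
\begin{equation}\label{eq:Xt}
[X_t,k_i]\in K.
\end{equation}

Suppose that $\hat K=\{0\}\times K$. Then $\dot h=P_0X$ and $X_t=PX+k$, for operators $P_0,P$ and some $k(t,x)\in K_x$. By~\eqref{eq:Xt}, $[k,k_i]\equiv-[PX,k_i]$ modulo $K$. Since $C=0$, the bundle map
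\begin{equation}\label{eq:levi}
k\longmapsto\big([k,k_i]\bmod K\big)_i
\end{equation}
is injective and has a smooth left inverse. So $k$ is an operator applied to $X$, contrary to Step~1.

Hence $\hat K$ has a smooth section $(1,W)$. This means that $\Pi W=\Pi F$, that is, $E-W^{\mathrm v}$ is tangent to $S$. Equation~\eqref{eq:sym} becomes
\begin{equation}\label{eq:symW}
\Pi(X_t-\dot hW)=\Pi(F_xX-X_xF).
\end{equation}
After shrinking $U$, it gives $X_t-\dot hW=PX+k$ for an operator $P$ and some $k(t,x)\in K_x$. By~\eqref{eq:Xt},
\[
\dot h\,[W,k_i]+[k,k_i]\equiv-[PX,k_i]\pmod K.
\]
The left-hand sides define a bundle map of $(\dot h,k)\in\R\times K$. If this map were injective at some point, we could solve for $\dot h$ and $k$ nearby, contrary to Step~1. It is injective on $\{0\}\times K$, so its kernel is everywhere a line, spanned by a smooth section $(1,k_*)$.

Replace $W$ by $W+k_*$ and $k$ by $k-\dot hk_*$. The pair $(1,W)$ remains a section of $\hat K$, and now $[W,k_i]\in K$. The injectivity of~\eqref{eq:levi} again expresses $k$ as an operator applied to $X$. Thus, for some operator $Q$,
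\begin{equation}\label{eq:Q}
X_t=\dot hW+QX.
\end{equation}

\emph{Step 3. The field $W^{\mathrm c}$ is tangent to $S$.}

For each fixed $u\in V$, define the operator $R^uY=\Pi(QY+Y_xF-F_xY)$. By~\eqref{eq:symW} and~\eqref{eq:Q}, every symmetry satisfies $R^uX=0$. Differentiating in $t$ gives
\[
\dot h\,R^uW+R^uQX=0.
\]
If $R^uW$ were nonzero for some $u$ at some point, this identity and~\eqref{eq:Q} would give~\eqref{eq:closed} near that point. Hence $R^uW=0$ for all $u$. This says that $W^{\mathrm c}+(QW)^{\mathrm v}$ is tangent to $S$. By~\eqref{eq:brackets},
\[
[W^{\mathrm c}+(QW)^{\mathrm v},\,E-W^{\mathrm v}]=(QW)^{\mathrm v}.
\]
So $(QW)^{\mathrm v}$ is tangent to $S$, and therefore so is $W^{\mathrm c}$.
\end{proof}

\begin{lemma}\label{lem:driftless}
Suppose that $W^{\mathrm c}$ and $E-W^{\mathrm v}$ are tangent to a system $S$. Then, along every trajectory starting in some nonempty open subset of $S$, the system is dynamically equivalent to a driftless one.
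\end{lemma}

\begin{proof}
Let $\phi^t$ be the flow of $W$. Its tangent map is the flow of $W^{\mathrm c}$, which locally preserves $S$. Put $\zeta=\phi^{-t}(x)$, so that $\dot\zeta+W(\zeta)=(\phi^{-t})_x\dot x$. For $t$ near $0$, this change of state takes $S$ locally to
\[
S_0=\{(\zeta,p):(\zeta,p+W(\zeta))\in S\},
\]
and $E$ is tangent to $S_0$. If $p=0$ on all of $S_0$, the system is $\dot\zeta=0$.

Otherwise, work near a point of $S_0$ where some component $p_i$ has a value $p^*\ne0$. The field $E$ leaves $\zeta$ fixed and is transversal to $\{p_i=p^*\}$. So $S_0\cap\{p_i=p^*\}$ is locally a piece $p=\gamma(\zeta,\theta)$ with input $\theta$, and $S_0$ is locally given by $p=v_0\gamma(\zeta,\theta)$ with $v_0$ near $1$. Here $v_0$ and $\theta$ are smooth functions of $(\zeta,p)$. Hence $S_0$ is dynamically equivalent to the driftless system $\dot\zeta=v_0\gamma(\zeta,\theta)$, $\dot\theta=\bar v$.
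\end{proof}

The main theorem follows from these four lemmas.

\begin{theorem}\label{th:main}
If the plant~\eqref{eq:plant} admits a non-projective gain, for example~\eqref{eq:tbg} with one choice of its parameters, then it is generically driftless on a neighborhood of the origin. If it admits that gain globally, it is generically driftless on $\mathcal X$. Conversely, every driftless plant admits every gain globally.
\end{theorem}

\begin{proof}
Take $U$ from Lemma~\ref{lem:gain}, and run the reduction from any nonempty open subset $O$ of $U\times\R^m$. By Lemma~\ref{lem:reduce}, the final irreducible piece is flexible. By Lemmas~\ref{lem:cone} and~\ref{lem:driftless}, it is dynamically equivalent to a driftless system on a nonempty open subset. The preimage of this subset under the projections of the reduction is a nonempty open subset of $O$. There, the plant is dynamically equivalent to the product of a driftless system with single integrators, which is driftless. Since $O$ was arbitrary, the union of these subsets is open and dense. For the converse, take $\Phi(t,x)=x$ and $u=\kappa v$.
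\end{proof}

The two operations removed in the proof, a moving frame and integrators at the inputs, give further plants that admit every gain.

\begin{proposition}\label{prop:suff}
Let $W$ and $\Gamma$ be smooth, with $W(0)=0$, $\Gamma$ of full column rank, and $[W,\Gamma_i]\in\im\Gamma$ for each column $\Gamma_i$. For every $r\ge0$, the plant
\[
\dot\xi=W(\xi)+\Gamma(\xi)\nu,\qquad \nu^{(r)}=u
\]
admits every gain. It does so globally if $W$ is complete.
\end{proposition}

\begin{proof}
The flow $\phi^t$ of $W$ fixes the origin and preserves $W$ and $\im\Gamma$. Put $\zeta=\phi^{\varphi(t)-t}(\xi)$. Then $\dot\zeta=\kappa W(\zeta)+\Gamma(\zeta)\Theta\nu$ for an invertible matrix $\Theta(t,\xi)$. Thus $d\zeta/d\tau=W(\zeta)+\Gamma(\zeta)\tilde\nu$, where $\tilde\nu=\kappa^{-1}\Theta\nu$. By induction, $d^j\tilde\nu/d\tau^j$ equals $\kappa^{-j-1}\Theta\nu^{(j)}$ plus a function of $(t,\xi,\nu,\dots,\nu^{(j-1)})$ that vanishes at the origin. These invertible triangular relations define $\Phi$ for $j<r$ and the feedback for $j=r$.
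\end{proof}

With one input, the answer holds at the equilibrium itself and involves only static feedback.

\begin{theorem}\label{th:single}
Let $m=1$, and let the linearization of~\eqref{eq:plant} at the origin be controllable. The following are equivalent:
\begin{enumerate}
\item the plant admits~\eqref{eq:tbg} for one choice of its parameters;
\item the plant admits some non-projective gain;
\item the plant is static feedback linearizable near the origin;
\item the plant admits every gain.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly $4\Rightarrow1\Rightarrow2$. A chain of integrators is the case $W=0$, $\Gamma=1$ of Proposition~\ref{prop:suff}, and Definition~\ref{def:admit} is invariant under local feedback equivalences that fix the origin. So $3\Rightarrow4$.

For $2\Rightarrow3$, write $G=g$. We use two standard facts~\cite{JR}, \cite[Sections~4.1--4.2]{Isidori}. First, $L_gL_f^j\psi=0$ for $0\le j\le k$ on an open set if and only if $d\psi$ annihilates $g,\dots,\ad_f^kg$ there. Second, if $g,\dots,\ad_f^{n-1}g$ are independent at the origin, then item~3 holds if and only if
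\[
\Delta=\spn\{g,\dots,\ad_f^{n-2}g\}
\]
is involutive near the origin. The independence is the controllability of the linearization. Take the neighborhood $U$ of Lemma~\ref{lem:gain} so small that it holds throughout $U$.

Run the reduction over any nonempty open subset of $U$. Each system obtained has at most one input, and its state is a submersive function of $x$. Suppose that one of them has a state coordinate $\psi$ but no input. Then all time derivatives of $\psi$ are functions of $x$, so $L_gL_f^j\psi=0$ for all $j$. This gives $d\psi=0$, which is impossible. So each system that has states has exactly one input.

Suppose that the final irreducible piece has states. By Lemma~\ref{lem:cone}, $W-F=\sigma F_u$ for a smooth scalar function $\sigma(x,u)$. Differentiating in $u$ gives $\sigma F_{uu}=-(1+\sigma_u)F_u$. For fixed $x$, the function $\sigma$ has at most one zero, because $F(x,\cdot)$ is injective. Hence $F_{uu}$ is everywhere parallel to $F_u$, and $\im F_u$ is independent of $u$. Then $K$ has rank one, so $C=K\ne0$, a contradiction.

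The reduction therefore continues until no state is left. At each step $C=K=\im F_u$, so one state is removed, and $\dot{\bar x}$ does not depend on the input of the system being reduced. Let $\psi$ be the last remaining state. By induction, $\psi^{(j)}$ is a function of the state of the system with $j+1$ states, for $j\le n-1$. Thus $L_gL_f^j\psi=0$ for $j\le n-2$, and $\Delta=\ker d\psi$ is involutive where $\psi$ is defined. It follows that $\Delta$ is involutive on a dense subset of $U$. As it has constant rank, it is involutive on $U$.
\end{proof}

\begin{remark}
For $m\ge2$, Theorem~\ref{th:main} determines exactly which dynamic equivalence classes occur at generic points. We do not claim that every generically driftless plant admits~\eqref{eq:tbg} in its own state space.
\end{remark}

\begin{remark}
The theorems concern the reuse of arbitrary controllers through~\eqref{eq:redesign}. They do not exclude fixed-time stabilization by other means. Nor do they exclude a transformation to a \emph{different} auxiliary system, for which a new controller would have to be designed.
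\end{remark}

\section{Examples: plants and gains for which the redesign is possible}\label{sec:examples}

Lemmas~\ref{lem:gain}--\ref{lem:cone} give a direct test: reduce the plant and look for the field $W$.

\begin{example}
A rigid body with torques about two principal axes is described, after a preliminary feedback, by
\[
\dot R=\omega_1\Gamma_1+\omega_2\Gamma_2+\omega_3\Gamma_3,\qquad \dot\omega_1=u_1,\qquad\dot\omega_2=u_2,\qquad\dot\omega_3=\varepsilon\omega_1\omega_2.
\]
Here $\Gamma_i$ is the standard left-invariant frame of $SO(3)$, in a chart centered at the identity. The constant $\varepsilon$ vanishes exactly when the two actuated axes have equal moments of inertia. We claim that the body admits~\eqref{eq:tbg} if and only if $\varepsilon=0$.

The first reduction step leaves the states $(R,\omega_3)$ and the inputs $(\omega_1,\omega_2)$. In the frame $(\Gamma_1,\Gamma_2,\Gamma_3,\partial_{\omega_3})$, the velocity is $F=(\omega_1,\omega_2,\omega_3,\varepsilon\omega_1\omega_2)$. If $\varepsilon\ne0$, the velocities at each state fill an open part of a hyperbolic paraboloid. Its tangent planes have no common direction, so $K=0$ and the piece is irreducible. They have no common point, so no field $E-W^{\mathrm v}$ is tangent to it. Hence no non-projective gain is admitted. If $\varepsilon=0$, Proposition~\ref{prop:suff} applies with $\xi=(R,\omega_3)$, $W=\omega_3\Gamma_3$ and $r=1$.
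\end{example}

\begin{example}
Theorem~\ref{th:single} does not extend to two inputs. The plant
\[
\dot x_1=x_2+x_4(x_3x_4+x_2x_5)^2,\qquad \dot x_2=x_3,\quad\dot x_3=u_1,\qquad\dot x_4=x_5,\quad\dot x_5=u_2
\]
has controllable linearization. The expression in parentheses is the time derivative of $x_2x_4$. So $x_1=y_1$, $x_2=\kappa y_2$, $x_4=\kappa^{-1}y_4$, together with the derivatives of the last two relations, show that it admits every gain globally. It is not static feedback linearizable: where $x_4\ne0$, the field $[g_1,[g_1,f]]=2x_4^3\partial_{x_1}$ lies outside the span of the input fields $g_i$ and the fields $[g_i,f]$.
\end{example}

\subsection{Redesign with projective gains}

The exceptional family in Theorem~\ref{th:single} cannot be made smaller.

\begin{proposition}\label{prop:sharp}
Let $\kappa$ be projective, with constant $\mu$. The plant
\[
\dot x_1=x_2,\qquad \dot x_2=\tfrac\mu4x_1+x_3+x_1^5(x_1x_4+3x_2x_3)^2,\qquad\dot x_3=x_4,\qquad\dot x_4=u
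\]
has controllable linearization, admits $\kappa$ globally, and is not static feedback linearizable on any nonempty open set.
\end{proposition}

\begin{proof}
Controllability of the linearization is immediate. With $\rho=\kappa^{-1/2}$, put
\[
x_1=\rho y_1,\quad x_2=\dot\rho y_1+\rho^{-1}y_2,\quad x_3=\rho^{-3}y_3,\quad x_4=-3\rho^{-4}\dot\rho y_3+\rho^{-5}y_4.
\]
The first and third equations become $dy_1/d\tau=y_2$ and $dy_3/d\tau=y_4$. By~\eqref{eq:pinney} and direct substitution,
\[
\dot x_2-\tfrac\mu4x_1=\rho^{-3}\Big(\frac{dy_2}{d\tau}-\tfrac\mu4y_1\Big),\qquad x_1x_4+3x_2x_3=\rho^{-4}(y_1y_4+3y_2y_3).
\]
So the second equation is reproduced, multiplied by $\rho^{-3}$. Setting $dy_4/d\tau=v$ in the fourth defines the feedback, with $b=\rho^{-7}$. Finally, $[g,[g,f]]=2x_1^7\partial_{x_2}$ lies outside $\spn\{g,[g,f]\}$ when $x_1\ne0$. This distribution would be involutive for a feedback linearizable plant.
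\end{proof}

Projective gains are also useful for the chain of integrators itself. Consider
\begin{equation}\label{eq:uncertain}
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=\beta(t)u+\delta(t),\qquad \beta(t)\in[\beta_-,\beta_+],\quad|\delta(t)|\le L,
\end{equation}
with $\beta$ and $\delta$ measurable and unknown. A redesign~\eqref{eq:redesign} of the nominal chain gives
\begin{equation}\label{eq:uncertaintau}
\frac{dy_n}{d\tau}=\beta w(y)+\frac{(\beta-1)a+\delta}{b}.
\end{equation}
The extra term $(\beta-1)a/b$ is absent for all $\beta$ exactly when $a\equiv0$. In~\cite{GG}, $a$ is a nonzero linear function of the state when $n\ge2$. The next result shows that no other transformation removes this term for the gain~\eqref{eq:tbg}.

\begin{proposition}\label{prop:bol}
A chain of $n\ge2$ integrators admits $\kappa$ with $a\equiv0$ if and only if $\rho=\kappa^{-1/2}$ is affine in $t$. In that case one can take $u=\rho^{-n-1}v$ and the global transformation $x=M(t)y$ given by
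\begin{equation}\label{eq:M}
x_{k+1}=\sum_{j=0}^kc_{k,j}\,\dot\rho^{\,k-j}\rho^{\,n-1-k-j}\,y_{j+1},\qquad c_{k,j}=\binom kj\prod_{i=j+1}^k(n-i),\qquad 0\le k<n.
\end{equation}
\end{proposition}

\begin{proof}
The matrix $M$ is triangular with nonzero diagonal. With $c_{k,j}=0$ for $j\notin\{0,\dots,k\}$, the identity $j\binom kj=(k+1-j)\binom k{j-1}$ gives
\[
c_{k+1,j}=(n-1-k-j)c_{k,j}+c_{k,j-1}.
\]
Let $\ddot\rho=0$, $\dot y_j=\rho^{-2}y_{j+1}$ and $y_{n+1}=v$. By the recurrence, the time derivative of the $k$-th sum in~\eqref{eq:M} is the $(k+1)$-th sum. Since $c_{n,j}=0$ for $j<n$, we get $\dot x_n=\rho^{-n-1}v$.

Conversely, write the chain as $\dot x=Ax+Bu$, let $a\equiv0$, and put $\Lambda(t)=\Phi_x(t,0)$. Linearizing~\eqref{eq:admit} at $x=0$, $v=0$ gives $\dot\Lambda+\Lambda A=\kappa A\Lambda$ and $b(t,0)\Lambda B=\kappa B$. Hence $\Lambda=e^{\varphi A}\Lambda_0e^{-tA}$ for a constant matrix $\Lambda_0$, and
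\[
\Lambda_0e^{-tA}B=\frac{\kappa}{b(t,0)}\Big[\frac{(-\varphi)^{n-1}}{(n-1)!},\dots,-\varphi,1\Big]^T.
\]
The entries on the left are polynomials of degree at most $n-1$. Dividing by the last entry shows that $\varphi$ and $\varphi^{n-1}$ are rational functions of degree at most $n-1$. Since $\deg\varphi^{n-1}=(n-1)\deg\varphi$, the map $\varphi$ is fractional linear. Thus $\dot\varphi^{-1/2}$ is affine.
\end{proof}

As in~\cite{GG}, solutions for discontinuous controllers are taken in the sense of Filippov. The \emph{slack} $s$ is $T_c$ minus the least \textit{UBST}.

\begin{corollary}\label{cor:margin}
Let $n\ge2$, $T_c,T_f>0$, $0<\eta<1$, and
\[
\rho(t)=\rho_0\Big(1-\eta\frac{t-t_0}{T_c}\Big),\qquad\rho_0^2=\frac{T_c}{(1-\eta)T_f}.
\]
Suppose that $u=w(x)$ gives~\eqref{eq:uncertain} the \textit{UBST} $T_f$ when $L$ is replaced by $\rho_0^{n+1}L$. Then every solution of~\eqref{eq:uncertain} that starts at time $t_0$ under
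\[
u=\rho^{-n-1}w(M(t)^{-1}x)
\]
satisfies $x(t_0+T_c)=0$. The largest value of $\kappa=\rho^{-2}$ on $[t_0,t_0+T_c]$ is $\kappa_{\max}=T_f/((1-\eta)T_c)$. If $L=0$ and $\hat T$ is the least \textit{UBST} under $w$, then
\begin{equation}\label{eq:slack}
s\,\kappa_{\max}=\frac{T_f-\hat T}{1-\eta+\eta\hat T/T_f}.
\end{equation}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:bol} and~\eqref{eq:uncertaintau}, $dy_n/d\tau=\beta w(y)+\rho^{n+1}\delta$, and $\rho\le\rho_0$. With $\vartheta=(t-t_0)/T_c$, the new time is $\tau=T_f(1-\eta)\vartheta/(1-\eta\vartheta)$, which equals $T_f$ at $\vartheta=1$. The gain is increasing, which gives $\kappa_{\max}$. If $L=0$, the solutions of the two uncertain closed loops correspond bijectively. The least \textit{UBST} is then found by solving $\tau=\hat T$, which gives $\vartheta=\hat T/((1-\eta)T_f+\eta\hat T)$. Substituting in $s=T_c(1-\vartheta)$ gives~\eqref{eq:slack}.
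\end{proof}

\begin{remark}
Let $L=0$ and $\hat T<T_f$. For any gain with integral $T_f$ over $[t_0,t_0+T_c]$, the integral over the last $s$ units of time is $T_f-\hat T$. Hence $s\kappa_{\max}\ge T_f-\hat T$. As $\eta\to1$, the slack in~\eqref{eq:slack} tends to zero with $\kappa_{\max}=O(1/s)$, which is the best possible order. For the nominal chain with the gain~\eqref{eq:tbg} and $\eta=1-e^{-\alpha T_f}$, the same product is $(e^{\alpha(T_f-\hat T)}-1)/\alpha$. It is unbounded as $\alpha\to\infty$, the limit in which that slack tends to zero.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Turning a plant into itself with a single time-base generator is a strong requirement. Among single-input plants with controllable linearization, the feedback linearizable ones mentioned in~\cite{GG} are the only ones that meet it. With several inputs, it forces the plant to be generically driftless near the equilibrium. The projective gains are exactly the gains that reach further single-input plants with controllable linearization, and those with $\mu=0$ preserve the gain margin of controllers for a chain of integrators.

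We have not treated nonsmooth transformations, time scales that depend on the state, or redesigns that use derivatives of the input. A necessary and sufficient condition at the equilibrium for several inputs also remains open.

\begin{thebibliography}{99}

\bibitem{Polyakov} A.~Polyakov, Nonlinear feedback design for fixed-time stabilization of linear control systems, IEEE Trans. Automat. Control 57 (2012) 2106--2110.

\bibitem{Song} Y.~Song, Y.~Wang, J.~Holloway, M.~Krstic, Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time, Automatica 83 (2017) 243--251.

\bibitem{GG} D.~G\'omez-Guti\'errez, On the design of non-autonomous fixed-time controllers with a predefined upper bound of the settling time, Int. J. Robust Nonlinear Control (2020), doi:10.1002/rnc.4976; arXiv:2004.13942.

\bibitem{Aldana} R.~Aldana-L\'opez, D.~G\'omez-Guti\'errez, M.~T.~Angulo, M.~Defoort, A methodology for designing fixed-time stable systems with a predefined upper-bound in their settling time, arXiv:2001.06707.

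\bibitem{Tran} D.~Tran, T.~Yucelen, Finite-time control of perturbed dynamical systems based on a generalized time transformation approach, Systems Control Lett. 136 (2020) 104605.

\bibitem{Shakouri} A.~Shakouri, N.~Assadian, A framework for prescribed-time control design via time-scale transformation, arXiv:2112.08496.

\bibitem{Irscheid} A.~Irscheid, S.~Bleymehl, J.~Rudolph, Stabilisierung flacher Systeme in vorgebbarer endlicher Zeit, at--Automatisierungstechnik 69 (2021) 585--596.

\bibitem{Tsuji} T.~Tsuji, P.~G.~Morasso, M.~Kaneko, Feedback control of nonholonomic mobile robots using time base generator, Proc. IEEE Int. Conf. Robotics and Automation, 1995.

\bibitem{RT} W.~Respondek, I.~A.~Tall, How many symmetries does admit a nonlinear single-input control system around an equilibrium?, Proc. IEEE Conf. Decision and Control, 2001, 1795--1800.

\bibitem{AK} I.~Anderson, B.~Kruglikov, Rank 2 distributions of Monge equations: symmetries, equivalences, extensions, Adv. Math. 228 (2011) 1435--1465.

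\bibitem{Kruglikov} B.~Kruglikov, Finite-dimensionality in Tanaka theory, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 28 (2011) 75--90.

\bibitem{Olver} P.~J.~Olver, Equivalence, Invariants, and Symmetry, Cambridge University Press, 1995.

\bibitem{SS} K.~Schlacher, M.~Sch\"oberl, Construction of flat outputs by reduction and elimination, Proc. IFAC Symp. Nonlinear Control Systems, 2007.

\bibitem{Bol} G.~Bol, Invarianten linearer Differentialgleichungen, Abh. Math. Sem. Univ. Hamburg 16 (1949) 1--28.

\bibitem{FLMR} M.~Fliess, J.~L\'evine, P.~Martin, P.~Rouchon, A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems, IEEE Trans. Automat. Control 44 (1999) 922--937.

\bibitem{Pinney} E.~Pinney, The nonlinear differential equation $y''+p(x)y+cy^{-3}=0$, Proc. Amer. Math. Soc. 1 (1950) 681.

\bibitem{MR} J.~C.~McConnell, J.~C.~Robson, Noncommutative Noetherian Rings, American Mathematical Society, 2001.

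\bibitem{JR} B.~Jakubczyk, W.~Respondek, On linearization of control systems, Bull. Acad. Polon. Sci. S\'er. Sci. Math. 28 (1980) 517--522.

\bibitem{Isidori} A.~Isidori, Nonlinear Control Systems, 3rd ed., Springer, 1995.

\end{thebibliography}
\end{document}
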